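\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QEDA}{\hfill\ensuremath{\square}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1}\par\nopagebreak\smallskip}

\title{Two Reweighted Langevin Particles Beat Tempering:\\ a Polynomial-Time Guarantee and an Exponential Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighted Interacting Langevin Diffusion (RILD) adds selection to Langevin dynamics and gives up the Gibbs measure. Its known advantage is a larger spectral gap for an infinite ensemble. We prove that in high dimension the finite, discrete algorithm can have an exponential advantage in total work. On landscapes made of a periodic ripple and a slowly varying trend, two particles with constant parameters descend through the local minima. The cost is polynomial in the dimension and in the ratio of barrier height to energy gap. A second theorem covers larger ensembles, every resampling threshold and general metastable landscapes. Conversely, every local method whose equilibrium density is a function of the objective values pays, from its worst start, for the number of low-lying minima. This includes parallel tempering and flat histogram sampling. On a $d$-dimensional Rastrigin function, RILD uses $O(d^8)$ evaluations, these methods need $\Omega(3^d/d)$ updates, and simulated annealing needs time $\exp(\Omega(d^{2/3}))$. At fixed amplitude, a random shift already makes the separation superpolynomial.
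\end{abstract}

\section{Introduction}

The Langevin diffusion
\begin{equation}\label{eq:sde}
dx_t=-\nabla V(x_t)\,dt+\sigma\,d\mathcal B_t
\end{equation}
turns the minimization of $V:\R^d\to\R$ into sampling from the Gibbs measure $\nu_\sigma\propto e^{-2V/\sigma^2}$. The noise level has two jobs. To prefer one local minimum to another that is higher by $\Delta$, it must satisfy $\sigma^2\lesssim\Delta$. It must also carry the process over barriers of height $H$, which takes a time of about $e^{2H/\sigma^2}$. The cost is therefore exponential in $H/\Delta$, and the polynomial guarantee of \cite{ZLC} concerns shallow barriers. Simulated annealing \cite{KGV,GH}, parallel tempering \cite{Geyer} and flat histogram sampling \cite{BN} share the two jobs among several temperatures. All of them keep an equilibrium density that is a function of the values of $V$.

Lyu, Chen, Lyu and Hao \cite{RILD} observed that an optimizer does not need such an equilibrium. Their algorithm, RILD, weights Langevin particles by a fitness and resamples them. They show that weak selection enlarges the spectral gap of the infinite ensemble at small noise. They also report that $50$ particles make progress on the $100$-dimensional Ackley function, where Langevin dynamics fails at every setting they tried. They leave finite ensembles as the more important open problem. A spectral gap does not settle it, because an infinite ensemble can amplify mass far too small for any particle to carry.

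We ask whether RILD, with every evaluation counted, can solve in polynomial time a problem on which the methods it was meant to replace need exponential time. It can, and two particles are enough.

Several earlier results are close. Aldous and Vazirani \cite{AV} showed that cloning can beat independent restarts exponentially on trees. Cerf \cite{Cerf} proved global convergence of finite genetic algorithms on a fixed finite space. Our large-ensemble argument follows the level-based method of \cite{CDEL}. The two-replica scheme of \cite{DT} still waits for one Langevin particle to find the optimal basin. Sequential Monte Carlo is polynomial in the inverse temperature for double wells, with constants whose dependence on $d$ is not explicit \cite{HIS}. Simulated tempering is fast for polynomially many modes of one shape \cite{GLR}. It is slow across a first-order transition or for modes of unequal width \cite{BR,WSH}. Lower bounds from the density of states go back to \cite{Sasaki}. Ours concerns wells of nearly one shape and holds for every reweighting of the energy at once.

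The search that RILD turns out to perform is monotonic basin hopping \cite{WD,Leary}, although RILD has no local minimization and no acceptance test. Our two-particle proof uses the regime of adaptive dynamics in which one mutant is present at a time \cite{Champagnat}. We know of no earlier guarantee for RILD with finitely many particles, and of no exponential separation between it and tempering.

This paper makes three contributions.
\begin{itemize}
\item Theorem \ref{thm:two} shows that RILD with two particles descends through the local minima of a rippled landscape. The cost has degree close to $5$ in $d$ and close to $2$ in $1/\Delta$. The trend need not be convex or separable.
\item Theorem \ref{thm:many} gives a finite-ensemble guarantee for general metastable landscapes and every resampling threshold.
\item Theorems \ref{thm:eq} and \ref{thm:sa} give lower bounds for equilibrium methods and for annealing. Corollary \ref{cor:ras} turns them into an exponential separation on a standard family of test functions.
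\end{itemize}

\section{Preliminary}

\subsection{Langevin dynamics and equilibrium methods}

The \emph{Langevin chain} with step $\tau$ is
\begin{equation}\label{eq:chain}
X_{t+1}=X_t-\tau\nabla V(X_t)+\zeta_t,\qquad \zeta_t\sim N(0,\tau\sigma^2I_d)\ \text{independent}.
\end{equation}

An \emph{equilibrium method} on a domain $\Omega\subseteq\R^d$ is a Markov chain of $N$ particles and an auxiliary variable $\omega$ that has an invariant probability measure of the form
\begin{equation}\label{eq:Pi}
\Pi=F\big(V(x^1),\dots,V(x^N),\omega\big)\,dx^1\cdots dx^N\,\lambda(d\omega).
\end{equation}
The function $F\ge0$ is arbitrary, and the chain need not be reversible. Examples are Metropolis-adjusted Langevin, parallel and simulated tempering, and flat histogram sampling with any fixed weights. Further examples, when observed on a time grid, are \eqref{eq:sde}, its underdamped version, and the covariance-preconditioned particle system of \cite{ALDI}.

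A step is \emph{local} if each particle after the step is within sup-distance $1/8$ of some particle before it. Swaps and cloning are allowed.

\subsection{Rippled landscapes}

Put $p(y)=1-\cos2\pi y$. Our main examples have the form
\begin{equation}\label{eq:V}
V(x)=\sum_{i=1}^d p(x_i)+U(x).
\end{equation}

\begin{assumption}\label{as:U}
The trend $U$ is $C^2$. For each $i$, it satisfies $\sup|\partial_iU|\le a_0$ and $\sum_j\sup|\partial_{ij}U|\le a_0$.
\end{assumption}

The constant $a_0$ will be small but independent of $d$. Each cell $Q_k=k+[-\frac12,\frac12]^d$, $k\in\Z^d$, then contains exactly one local minimizer, and we call $k$ a \emph{well}. Its \emph{neighbors} are the wells $k\pm\mathbf e_i$. They lie behind barriers of height close to $2$.

Fix $M\ge1$ and $\Delta\in(0,1]$. A neighbor $k'$ is \emph{clearly lower} than $k$, written $k'\prec k$, if
\begin{equation}\label{eq:prec}
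U(k)-U(k')\ge\Delta\qquad\text{and}\qquad
\sum_j\sup_{Q_k}|\partial_j(U\circ S-U)|\le M\big(U(k)-U(k')\big).
\end{equation}
Here $S$ may be chosen as the translation by $k'-k$ or as the reflection in the common face of $Q_k$ and $Q_{k'}$. The second condition follows from the first whenever $\sum_j\sup|\partial_{ij}U|\le M\Delta$ for all $i$. Two neighbors are \emph{comparable} if one is clearly lower than the other.

\section{Reweighted Interacting Langevin Diffusion}

\subsection{Continuous process}

The infinite ensemble of \cite{RILD}, with identity preconditioner, is the normalized solution of
\[
\partial_t\tilde\mu=\operatorname{div}\Big(\tilde\mu\nabla V+\frac{\sigma^2}2\nabla\tilde\mu\Big)+W\tilde\mu,
\]
where the fitness $W$ is a decreasing function of $V$. With $W=-\varepsilon V$, an energy gap $\Delta$ changes relative weights by about $e^{\varepsilon\Delta t}$ in time $t$. Selection can thus resolve a small gap by waiting, which leaves $\sigma$ free to set the rate of barrier crossing. We will take $\sigma^2$ of order $1/\log(d/\Delta)$, so that crossings are polynomially rare.

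\subsection{Discrete algorithm}

Algorithm \ref{alg} is Algorithm 1 of \cite{RILD} with identity preconditioner. All its parameters are constant in time. It commutes with rigid motions of $\R^d$, so it makes no use of the coordinates in \eqref{eq:V}.

\begin{algorithm}[h]
\caption{RILD}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} points $x^1_0,\dots,x^N_0$, fitness $W$, step $\tau$, noise $\sigma$, threshold $K\ge1$. Set $w^j=1/N$.
\FOR{$t=0,1,\dots,n-1$}
\STATE Set $\hat x^j_{t+1}=x^j_t-\tau\nabla V(x^j_t)+\zeta^j_t$, with independent $\zeta^j_t\sim N(0,\tau\sigma^2I_d)$.
\STATE Multiply $w^j$ by $e^{\tau W(\hat x^j_{t+1})}$ and normalize the weights.
\IF{$\max_jw^j/\min_jw^j>K$}
\STATE Draw $x^1_{t+1},\dots,x^N_{t+1}$ independently from $\sum_jw^j\delta_{\hat x^j_{t+1}}$ and reset $w^j=1/N$.
\ELSE
\STATE Set $x^j_{t+1}=\hat x^j_{t+1}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

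For $N=2$ the threshold rule acts as a sequential test. The log-ratio of the weights stays near zero while the particles share a well, and it drifts once they separate. The threshold is reached only after the thermal noise of all $d$ coordinates has averaged out.

\section{Theoretical properties}

This section states the results. Appendix \ref{app} contains the proofs.

\subsection{Two particles}

\begin{thm}\label{thm:two}
For $\chi\in(0,1]$ and $M\ge1$ there are constants $\tau,\rho,a_0,C>0$ with the following property. Let $V$ satisfy \eqref{eq:V} and Assumption \ref{as:U}. Suppose that $k^0$, and every well reachable from it by moves to clearly lower neighbors, is comparable with all its neighbors. For every integer $\ell\ge1$ and $\delta\in(0,1)$ there are $\sigma,\varepsilon,K$ and
\[
n\le C\left(\frac{\ell^4d^5}{\delta^2\Delta^2}\right)^{1+\chi},
\]
given in \eqref{eq:par}, such that the following holds.

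Run Algorithm \ref{alg} with $N=2$ and $W=-\varepsilon V$, starting both particles at one point of $k^0+[-\rho,\rho]^d$. With probability at least $1-\delta$ there is a current well $k(t)$, $0\le t\le n$, with $k(0)=k^0$ and these properties.
\begin{enumerate}
\item[(i)] Every step is local, and every evaluation takes place within sup-distance $3/2$ of the current well. Gradient descent from at least one of the two particles converges linearly to the local minimizer of that well.
\item[(ii)] The current well changes only by moving to a clearly lower neighbor.
\item[(iii)] The run splits into $\ell$ sweeps. In every sweep, each of the $2d$ moves $\pm\mathbf e_i$ is tried on the current well, and it is accepted exactly when it lowers $U$.
\end{enumerate}
\end{thm}

In particular, if $\ell>(U(k^0)-\inf U)/\Delta$, then $k(n)$ has no lower neighbor. If the optimal well is the only such well, RILD finds the global minimum.

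Every local minimizer is an admissible start. A short burn-in of one particle, given at the end of the proof, turns any point into an admissible start.

\subsection{Larger ensembles on general landscapes}

A larger ensemble needs neither a lattice, nor equal barriers, nor a tuned threshold. Let $V$ be any $C^1$ function and $f:\R^d\to[0,E]$ a measurable function. Consider countably many disjoint measurable sets $B_k$ with levels $v_k\in[0,E]$, and call some of them \emph{targets}. Write $\mathcal L(a)=\bigcup_{v_k\le a}B_k$. Fix an integer $T\ge1$, and put $\bar f=T^{-1}\sum_{t=1}^Tf(X_t)$ for the chain \eqref{eq:chain}.

\begin{thm}\label{thm:many}
Let $0<\Delta\le E$, $E_0\le E$, $q\in(0,1]$ and $\theta=\Delta/(30E)$. Assume the following.
\begin{enumerate}
\item[(W1)] For all $x$, $\PP_x(X_T\in\bigcup_kB_k)\ge1-\theta$.
\item[(W2)] For $x\in B_k$, $\PP_x(X_T\in B_k)\ge1-\theta^2$ and $|\E_x\bar f-v_k|\le\theta E$.
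\item[(W3)] If $B_k$ is not a target and $v_k\le E_0$, then $\PP_x(X_T\in\mathcal L(v_k-\Delta))\ge q$ for $x\in B_k$.
\item[(W4)] Every initial point $x$ satisfies $\PP_x(X_T\in\mathcal L(E_0))\ge1/2$.
\end{enumerate}
Put $s_*=\lceil\theta^{-3}\log(2/q)\rceil$. Run Algorithm \ref{alg} with $\tau W=-\theta f/(TE)$, any $K\ge1$, and
\[
N\ge\frac{128\,KT}{\theta^5q}\log\frac{2s_*}{\theta\delta}.
\]
With probability at least $1-\delta$, some particle enters a target within $s_*T$ steps.
\end{thm}

Thus the work is that of one successful barrier crossing, $T/q$, times a polynomial in $T$, $K$, $E/\Delta$ and $\log(1/q\delta)$. Harmful crossings may be far more frequent than useful ones. For rippled landscapes the theorem removes the comparability hypothesis.

\begin{cor}\label{cor:many}
Take $\tau,\rho,a_0$ from Theorem \ref{thm:two} with $\chi=1$. Let $V$ satisfy \eqref{eq:V} and Assumption \ref{as:U}, with $U\ge0$. Suppose $V\le V_0$ at the initial points, and put $E=V_0+6d$. There are $\sigma,\varepsilon$ and a constant $C=C(M)$ such that the following holds for $W=-\varepsilon\min(V,E)$, every $K\ge1$ and every $N\ge K(E/\Delta)^C\log(2/\delta)$. With probability at least $1-\delta$, within $(E/\Delta)^C$ steps some particle comes within sup-distance $\rho$ of a well that has no clearly lower neighbor.
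\end{cor}

\subsection{Lower bounds for equilibrium methods and annealing}

Place the well to be found at the origin, and let $G=[-\frac5{16},\frac5{16}]^d$. For $k\in\{-1,0,1\}^d$, let $S_k$ replace $x_j$ by $k_j-x_j$ whenever $k_j\ne0$. This map preserves the ripple and sends $Q_0$ to $Q_k$. The number of low-lying competitors of the well is
\[
\mathcal N=\#\Big\{k\in\{-1,0,1\}^d\setminus\{0\}:\ \sup_{Q_0}|U\circ S_k-U|\le\tfrac14\Big\}.
\]
If $|\partial_iU|\le a$ for all $i$, then every $k\neq0$ with at most $1/(8a)$ nonzero entries is counted.

\begin{thm}\label{thm:eq}
Let $V$ have the form \eqref{eq:V}, with $U\in C^1$ and $|\partial_iU|\le1/4$ on $[-\frac32,\frac32]^d\subseteq\Omega$.
\begin{enumerate}
\item[(a)] Take any equilibrium method with $N$ particles for which the event $O$ that all particles lie outside $G$ has $\Pi(O)>0$. Start it from $\Pi(\cdot\mid O)$. The probability that it first enters $G$ within $n$ steps, and by a local step, is at most $8nNd/\mathcal N$.
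\item[(b)] Take any particle method with weights $\tilde w^j_t\ge0$ such that $\E\sum_j\tilde w^j_t\delta_{x^j_t}$ is, for each $t$, a probability measure on $\Omega$ whose density is a function of $V$. The probability that it first enters $G$ within $n$ steps, by a local step and with a particle of weight at least $w$, is at most $4nd/(w\mathcal N)$.
\end{enumerate}
\end{thm}

Part (b) applies to annealed importance sampling and population annealing. It shows that cloning does not remove the bottleneck as long as the sampler tracks its Gibbs targets with weights of polynomial size.

Annealing may run far from equilibrium, so it needs its own argument. We give one for the shifted Rastrigin function, divided by its amplitude $A$:
\begin{equation}\label{eq:ras}
V(x)=\sum_{i=1}^dp(x_i)+\frac{|x-z|^2}A,\qquad z\in(-\tfrac12,\tfrac12)^d,\qquad \gamma_i:=1-2|z_i|.
\end{equation}
For $A\ge16$ its global minimizer lies in $[-\frac18,\frac18]^d$.

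\begin{thm}\label{thm:sa}
There is an absolute constant $c>0$ with the following property. Let $A\ge16$ and $R\ge2$. Let $x_t$ solve \eqref{eq:sde} for \eqref{eq:ras}, with reflection at the boundary of $[-R,R]^d$ and a uniform start. Let the schedule $\sigma(t)\le\sqrt2$ be any positive nonincreasing step function. Then for every $b\ge1/c$,
\[
\PP\big(x_t\in G\text{ for some }t\le e^{b/10}\big)\le\exp\Big(b-\frac c{R\sqrt b}\sum_{i=1}^de^{-2b\gamma_i/A}\Big).
\]
\end{thm}

\section{The Rastrigin test in high dimension}

\begin{cor}\label{cor:ras}
There is an absolute constant $A_0$ with the following property. Fix an integer $R\ge2$, and let $A\ge A_0R$ and $d\to\infty$. The cost of reaching $G$ for \eqref{eq:ras}, with probability at least $1/2$, is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Instance & RILD, $N=2$ & Local equilibrium methods & Annealing\\
\midrule
$z=0$, $A$ fixed & $O(d^6)$ & $\Omega(d^{A/8-2})$ & $\Omega(d^{A/40})$\\
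$z=0$, $A=8d$ & $O(d^8)$ & $\Omega(3^d/d)$ & $\exp\Omega(d^{2/3})$\\
$z$ uniform, $A$ fixed & $O(d^8)$ & $\exp\Omega(d^{1/2})$ & $\exp\Omega(d^{2/5})$\\
\bottomrule
\end{tabular}
\end{center}
For RILD the cost counts all evaluations from any start in $[-R,R]^d$, including the burn-in and a final gradient descent. For equilibrium methods on $[-R,R]^d$ it is $nN$, from the start in Theorem \ref{thm:eq}(a). For annealing it is elapsed time in the setting of Theorem \ref{thm:sa}. The last row holds with probability tending to one over $z$.
\end{cor}

In the last row no parameter of the landscape grows with $d$. The slowdown comes from nearly tied coordinates, the mechanism that Huse and Fisher identified in slowly cooled disordered systems \cite{HF}.

The first row bears on a comparison by Herman et al.\ \cite{Herman}. Their quantum adiabatic algorithm minimizes rotated separable functions, including Rastrigin's, in polynomial time of universal degree. The degree of their classical Langevin-based algorithm depends on the function. Corollary \ref{cor:ras} shows that this dependence is unavoidable for annealing and local equilibrium methods. RILD is classical and blind to the rotation, and it has a universal degree on the Rastrigin family.

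The corollary compares algorithms and does not say that the function is hard in itself. Methods with long jumps, such as basin hopping or evolution strategies \cite{SB}, are outside the lower bounds.

\section{Conclusion}

Giving up the Gibbs measure can save an exponential amount of work. Selection lets the noise cross barriers while accumulated weights resolve small energy gaps, and two particles suffice for this.

Our constants are not explicit, and $A_0$ is probably far above the textbook amplitude $10$. We have not analyzed the covariance-preconditioned or gradient-free forms of RILD. The lower bounds leave open schedules with reheating, adaptively changing equilibria, and unadjusted discretizations. The best exponent of $d$ for two particles is also open.

\begin{thebibliography}{99}\small
\bibitem{AV} D. Aldous and U. Vazirani. ``Go with the winners'' algorithms. \emph{FOCS}, 1994.
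\bibitem{BN} B. Berg and T. Neuhaus. Multicanonical algorithms for first order phase transitions. \emph{Phys. Lett. B} 267, 1991.
\bibitem{BR} N. Bhatnagar and D. Randall. Torpid mixing of simulated tempering on the Potts model. \emph{SODA}, 2004.
\bibitem{Cerf} R. Cerf. Asymptotic convergence of genetic algorithms. \emph{Adv. Appl. Probab.} 30, 1998.
\bibitem{Champagnat} N. Champagnat. A microscopic interpretation for adaptive dynamics trait substitution sequence models. \emph{Stochastic Process. Appl.} 116, 2006.
\bibitem{CDEL} D. Corus, D.-C. Dang, A. Eremeev and P. K. Lehre. Level-based analysis of genetic algorithms and other search processes. \emph{IEEE Trans. Evol. Comput.} 22, 2018.
\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{DT} J. Dong and X. T. Tong. Replica exchange for non-convex optimization. \emph{JMLR} 22, 2021.
\bibitem{FW} M. Freidlin and A. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.
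\bibitem{ALDI} A. Garbuno-Inigo, N. N\"usken and S. Reich. Affine invariant interacting Langevin dynamics for Bayesian inference. \emph{SIAM J. Appl. Dyn. Syst.} 19, 2020.
\bibitem{GLR} R. Ge, H. Lee and A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. \emph{NeurIPS}, 2018.
\bibitem{GH} S. Geman and C.-R. Hwang. Diffusions for global optimization. \emph{SIAM J. Control Optim.} 24, 1986.
\bibitem{Geyer} C. Geyer. Markov chain Monte Carlo maximum likelihood. \emph{Proc. 23rd Symposium on the Interface}, 1991.
\bibitem{HIS} R. Han, G. Iyer and D. Slep\v cev. Polynomial complexity sampling from multimodal distributions using sequential Monte Carlo. arXiv:2508.02763, 2025.
\bibitem{Herman} D. Herman, G. Ozgul, A. Apte, J. L. Kim, A. Prakash, J. Shen and S. Chakrabarti. Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385, 2025.
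\bibitem{HF} D. Huse and D. Fisher. Residual energies after slow cooling of disordered systems. \emph{Phys. Rev. Lett.} 57, 1986.
\bibitem{KGV} S. Kirkpatrick, C. Gelatt and M. Vecchi. Optimization by simulated annealing. \emph{Science} 220, 1983.
\bibitem{Leary} R. Leary. Global optimization on funneling landscapes. \emph{J. Global Optim.} 18, 2000.
\bibitem{RILD} J. Lyu, Z. Chen, W. Lyu and J. Hao. Reweighted interacting Langevin diffusions: an accelerated sampling method for optimization. arXiv:2301.12640, 2023.
\bibitem{Sasaki} G. Sasaki. The effect of the density of states on the Metropolis algorithm. \emph{Inform. Process. Lett.} 37, 1991.
\bibitem{SB} L. Sch\"onenberger and H.-G. Beyer. On a population sizing model for evolution strategies optimizing the highly multimodal Rastrigin function. \emph{GECCO}, 2023.
\bibitem{WD} D. Wales and J. Doye. Global optimization by basin-hopping and the lowest energy structures of Lennard-Jones clusters containing up to 110 atoms. \emph{J. Phys. Chem. A} 101, 1997.
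\bibitem{WSH} D. Woodard, S. Schmidler and M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. \emph{Electron. J. Probab.} 14, 2009.
\bibitem{ZLC} Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. \emph{COLT}, 2017.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Put $\kappa=\chi/100$, and let $u=e^{-4/\sigma^2}$ be the Arrhenius factor of the ripple. In the upper bounds, $C$ and $c$ depend only on $\kappa$ and $M$, and they stay valid when $a_0$ or $\sigma$ is decreased. We always assume $u\le u_0(\kappa,M)$ for a sufficiently small $u_0$.

Each coordinate of \eqref{eq:chain} is a \emph{path} of the form
\begin{equation}\label{eq:path}
y_{l+1}=y_l-\tau p'(y_l)-\tau b_l+\zeta_l,\qquad|b_l|\le a_0.
\end{equation}
The \emph{cost} of finitely many scalar increments is $\sum\zeta_l^2/(8\tau)$. Their Gaussian density is proportional to $u^{\rm cost}$. So for a fixed number of increments,
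\begin{equation}\label{eq:gauss}
\PP({\rm cost}\ge1-\kappa)\le u^{1-2\kappa},\qquad\PP(\zeta\in\mathcal T)\ge u^{1+2\kappa},
\end{equation}
where $\mathcal T$ is any fixed open set containing a point of cost at most $1+\kappa$. The first lemma is a discrete form of the Freidlin--Wentzell estimates \cite{FW} that holds for all perturbations $b_l$.

\begin{lem}\label{lem:path}
There are $0<r\le\rho\le1/8$, $0<\tau\le\rho^2/128$, $\eta>0$, $a_0>0$ and an integer $m$, depending only on $\kappa$, such that the following holds with $J=[-\rho,\rho]$ and $I=[-\frac12+r,\frac12-r]$.
\begin{enumerate}
\item[(i)] If $y_0\in I$ and all $|\zeta_l|\le\eta$, then the path stays in $I$ and lies in $J$ from time $m$ on.
\item[(ii)] If $y_0\in J$, $y_1,\dots,y_{t-1}\in I\setminus J$ and $y_t\notin I$, then the last $\min(t,m)$ increments cost at least $1-\kappa$.
\item[(iii)] There is an open $\mathcal T\subset\R^m$, containing a point of cost at most $1+\kappa$, such that $y_0\in I$ and $(\zeta_l)_{l<m}\in\pm\mathcal T$ imply $y_m\in J\pm1$.
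\item[(iv)] From any start, a given coordinate of \eqref{eq:chain} visits $J+\Z$ within $t_1=\lceil u^{-2\kappa}\rceil$ steps, except with probability $u^4$.
\end{enumerate}
\end{lem}

\begin{proof}
We choose $\rho$ with $p(\rho)\le\kappa/4$, then $\tau$ small, then $r\le\min(\rho,2\sqrt{\kappa\tau})$, then $m$ large, and finally $a_0$ small. Note that $|p''|\le40$ everywhere and $p''\ge20$ on $J$. Let $c_1=\inf_{I\setminus J}|p'|>0$, $\eta=\tau c_1/4$ and $a_0\le c_1/2$.

(i) The map $y\mapsto y-\tau p'(y)$ is odd and increasing. Hence for $y_l\in I$,
\begin{equation}\label{eq:inward}
|y_{l+1}|\le\max(|y_l|,\rho)-\tau c_1/2+|\zeta_l|.
\end{equation}
This gives (i) when $m\ge2/(\tau c_1)$.

(ii) If $t>m$, sum \eqref{eq:inward} over the last $m$ steps. Since $|y_t|>|y_{t-m}|$, we get $\sum|\zeta_l|\ge m\tau c_1/2$. By Cauchy--Schwarz the cost is at least $m\tau c_1^2/32\ge1$.

Let $t\le m$, and put $\zeta'_l=\zeta_l-\tau b_l$. Shrink $\zeta'_{t-1}$ so that the path ends on $\partial I$. With $g=\tau p'(y_l)$, Taylor's formula gives, for small $\tau$,
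\[
\tau\big(p(y_{l+1})-p(y_l)\big)\le g\zeta'_l-g^2+40\tau(\zeta_l'^2+g^2)\le(1+\kappa/4)\,\zeta_l'^2/4.
\]
The total rise of $p$ is at least $2-\kappa/2$, so $\zeta'$ costs at least $1-\kappa/2$. The square roots of the costs of $\zeta$ and of the unshrunk $\zeta'$ differ by at most $a_0\sqrt{m\tau/8}$. This proves (ii) for small $a_0$.

(iii) Let $\phi$ travel from $0$ to $1$ according to $\dot\phi=|p'(\phi)|+\alpha$. As $\alpha\downarrow0$,
\[
\frac18\int\big(\dot\phi+p'(\phi)\big)^2dt=\frac18\int_0^1\frac{(|p'|+p'+\alpha)^2}{|p'|+\alpha}\,dy\longrightarrow\frac12\int_0^{1/2}p'=1.
\]
Fix a small $\alpha$. For small $\tau$, the path $\phi(l\tau)$ with $b_l=0$ then has cost at most $1+\kappa$ and ends in the interior of $J+1$. Precede its increments by zeros, up to total length $m$. For large $m$ the zeros bring all of $I$ as close to $0$ as we wish. By continuity, the conclusion holds for small $a_0$ and all increments in a small neighborhood $\mathcal T$ of this sequence. The other sign follows by symmetry.

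(iv) Every real number is within $r$ of $I+\Z$. So one step lands in $I+\Z$ with conditional probability at least $\PP(r\le\zeta\le2r)\ge u^{\kappa/2+o(1)}$. By (i), each block of $m+1$ steps ends in $J+\Z$ with conditional probability at least $u^\kappa$. Finally, $(1-u^\kappa)^{\lfloor t_1/(m+1)\rfloor}\le u^4$.
\end{proof}

We call the integer translates of $J$ \emph{cores}. Two consequences will be used below.

First, gradient descent from $k+I^d$ enters $k+J^d$ and stays there. On that box it is an $\ell^1$-contraction with factor $1-19\tau$, so it converges linearly to a local minimizer. There are no other local minimizers, since $|p'(x_i)|\le a_0$ and $p''(x_i)\ge-a_0$ force $x_i$ into a core.

Second, an increment with $|\zeta|\le\rho/2$ moves the path by at most $\rho$, so the path cannot jump over a core. A larger increment costs more than $4$ and has probability at most $2u^4$.

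Let ${\rm pr}_k$ be the coordinatewise projection onto $k+I^d$. The \emph{confined chain} in well $k$ is
\[
Y_{l+1}={\rm pr}_k(Y_l-\tau\nabla V(Y_l)+\zeta_l),
\]
and $P_k$ denotes its kernel.

\begin{lem}\label{lem:well}
After decreasing $a_0$, the confined chain has a unique invariant law $\pi_k$, and the following holds.
\begin{enumerate}
\item[(a)] If $f$ is $7$-Lipschitz for $\|\cdot\|_1$, as $V$ is, then $h-P_kh=f-\pi_k(f)$ has a solution $h$ that is $C$-Lipschitz for $\|\cdot\|_1$. In particular, its oscillation is at most $Cd$.
\item[(b)] If $k'\prec k$, then $\pi_{k'}(V)\le\pi_k(V)-\Delta/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $k=0$. For (a) let $D=0$, and for (b) let $D=U\circ S-U$ with $S$ from \eqref{eq:prec}. Let $Y$ and $Y'$ be the confined chains of $V$ and $V+D$ in well $0$, driven by the same noise. Put $\delta_{l,i}=|Y_{l,i}-Y'_{l,i}|$, $H_{ij}=\sup|\partial_{ij}U|$ and $g_i=\sup_{Q_0}|\partial_iD|$. Then
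\begin{equation}\label{eq:couple}
\delta_{l+1,i}\le q_{l,i}\delta_{l,i}+\tau(H\delta_l)_i+\tau g_i,
\end{equation}
where $q_{l,i}=1-20\tau$ if both $i$th coordinates are in $J$, and $q_{l,i}=1+40\tau$ otherwise.

Choose $m_1$ with $(1+40\tau)^m(1-20\tau)^{m_1-m}\le1/8$. If the first $m_1$ increments in coordinate $i$ have size at most $\eta$, then Lemma \ref{lem:path}(i) gives $\prod_{l<m_1}q_{l,i}\le1/8$. So this product has expectation at most $1/4$ for small $\sigma$. Also $\|H\delta\|_1\le a_0\|\delta\|_1$, and $\|\delta_l\|_1\le C(\|\delta_0\|_1+\|g\|_1)$ for $l\le m_1$. Unrolling \eqref{eq:couple} yields
\[
\E\|\delta_{m_1}\|_1\le(\tfrac14+Ca_0)\|\delta_0\|_1+C\|g\|_1.
\]
For small $a_0$, iteration gives
\begin{equation}\label{eq:contract}
\E\|\delta_l\|_1\le Ce^{-cl}\|\delta_0\|_1+C\|g\|_1,
\end{equation}
with constants depending only on $\kappa$.

With $D=0$, \eqref{eq:contract} is a Wasserstein contraction. It gives $\pi_k$, and it gives (a) with $h=\sum_{l\ge0}(P_k^lf-\pi_k(f))$.

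For (b), note that $V+D=V\circ S$, so $SY'$ is a confined chain of $V$ in well $k'$. Start $Y$ and $Y'$ at $0$, and put $y_{l,i}=\max(|Y_{l,i}|,|Y'_{l,i}|)$. Since $|p'(y)|\le40|y|$,
\begin{equation}\label{eq:bias}
|\pi_{k'}(V)-\pi_0(V)-D(0)|\le\limsup_{l\to\infty}\ \sum_i\E\big[(a_0+40y_{l,i})\delta_{l,i}+g_iy_{l,i}\big].
\end{equation}

Fix $\omega\in(0,\rho)$. Apply the proof of Lemma \ref{lem:path}(i) with $\omega$ in place of $\rho$, decreasing $a_0\le\omega$ as needed. It gives an integer $m_2$ such that $y_{l,i}>\omega$ has probability $o(1)$ as $\sigma\to0$, conditionally on time $l-m_2$. By \eqref{eq:couple}, $\delta_l$ is bounded coordinatewise by a vector determined at time $l-m_2$. By \eqref{eq:contract}, that vector has expected $\ell^1$-norm at most $C_\omega\|g\|_1$.

Splitting according to whether $y_{l,i}\le\omega$, we bound \eqref{eq:bias} by $(C\omega+C_\omega\,o(1))\|g\|_1$. Choose $\omega$ and then $\sigma$ so that this is at most $\|g\|_1/(2M)$. By \eqref{eq:prec} it is then at most $|D(0)|/2$. Since $D(0)=U(k')-U(0)\le-\Delta$, part (b) follows.
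\end{proof}

\proofof{Theorem \ref{thm:two}}

\emph{Parameters.} Set
\begin{equation}\label{eq:par}
\begin{gathered}
u=\min\Big\{u_0,\Big(\frac{\delta^2\Delta^2}{\ell^3d^5}\Big)^{1/(1-22\kappa)}\Big\},\qquad\sigma^2=\frac4{\log(1/u)},\qquad K=u^{-4},\\
n_0=\lceil u^{-1-3\kappa}\rceil,\qquad n=\ell n_0,\qquad\tau\varepsilon=\frac{u^{2\kappa}}{\sqrt{nd}}.
\end{gathered}
\end{equation}
The bound on $n$ follows from $(1+3\kappa)/(1-22\kappa)\le1+\chi$. A sweep is a block of $n_0$ steps. Put
\[
t_*=t_1+\Big\lceil\frac{2(\log K+2)}{\tau\varepsilon\Delta}\Big\rceil\le C\frac{\sqrt{nd}}\Delta\,u^{-2\kappa}\log\frac1u.
\]
The choice of $u$ gives $\ell^{3/2}d^{5/2}/\Delta\le\delta u^{-1/2+11\kappa}$. Therefore
\begin{equation}\label{eq:sizes}
nd\le u^{-2},\qquad d/n\le u^{4/5},\qquad t_*\le u^{-1},\qquad nt_*d^2u^{2-4\kappa}\le C\delta u^{\kappa/2}\log(1/u).
\end{equation}

\emph{Exits and shocks.} Follow one coordinate of a particle along its line of ancestors. Its \emph{anchor} is the integer $a$ whose core $a+J$ it visited last. The coordinate is \emph{settled} if it has stayed in $a+I$ since that visit. An \emph{exit} occurs when a settled coordinate leaves $a+I$. A particle is settled if all its coordinates are. Let $k^j_t$ be the vector of anchors of $\hat x^j_t$.

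A \emph{shock} is a set of increments $\zeta^j_{l,i}$ that have one coordinate $i$, lie within $m$ consecutive times $l$, and cost at least $1-\kappa$. It may use both labels $j$. By Lemma \ref{lem:path}(ii), each exit at time $t$ has a shock in $[t-m,t-1]$. This shock consists of increments used by the ancestral line since its last visit to the core.

\emph{A good event.} Put $v_k=\pi_k(V)$, and take $h_k$ from Lemma \ref{lem:well}(a) with $f=V$. Define martingales $Z^1,Z^2$, starting at zero, by
\[
Z^j_{t+1}-Z^j_t=h_k({\rm pr}_k\hat x^j_{t+1})-P_kh_k(x^j_t)
\]
when $x^j_t$ is settled with anchor $k$, and by a zero increment otherwise. Each increment is at most $Cd$ in size and is a $C\sqrt d$-Lipschitz function of $\zeta^j_t$ in the Euclidean norm.

A centered $L$-Lipschitz function $g$ of a standard Gaussian vector satisfies $\E e^{\lambda g}\le e^{\lambda^2L^2/2}$. So Doob's inequality gives
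\[
\PP\Big(\max_{t\le n}|Z^j_t|>s\Big)\le2e^{-cs^2/(nd\sigma^2)}.
\]

Consider the following events during the run.
\begin{enumerate}
\item[(E1)] All scalar increments satisfy $|\zeta|\le\rho/2$.
\item[(E2)] $|Z^j_t|\le C\sqrt{nd}$ for all $j$ and $t$, with $C$ large.
\item[(E3)] For all $j,t,i$, the Langevin chain from $\hat x^j_t$ driven by $\zeta^j_t,\zeta^j_{t+1},\dots$ has its $i$th coordinate in a core within $t_1$ steps.
\item[(E4)] Every resampling copies the heavier particle twice.
\item[(E5)] For every sweep, coordinate $i$ and sign, the first half of the sweep contains a window with $(\zeta^1_{l,i})_{t\le l<t+m}\in\pm\mathcal T$.
\item[(E6)] No $t_*+2m$ consecutive times contain two disjoint shocks.
\end{enumerate}
Each of (E1)--(E5) fails with probability at most $Cnd\,u^4\le Cu^2$. For (E4), one resampling fails with conditional probability at most $2/K$. For (E5), apply \eqref{eq:gauss} to $\lfloor n_0/2m\rfloor$ disjoint windows.

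For (E6), there are at most $Cnt_*d^2$ candidate pairs of sets, and disjoint sets are independent. By \eqref{eq:gauss}, each pair consists of two shocks with probability at most $u^{2-4\kappa}$. By \eqref{eq:sizes} and $u\le\delta$, all six events hold with probability at least $1-\delta$. We assume them from now on.

\emph{One trial at a time.} We prove two statements by induction on time.
\begin{enumerate}
\item[(A)] Distinct exits are more than $t_*+m$ steps apart.
\item[(B)] Each resampling occurs more than $m$ and at most $t_*$ steps after the latest exit. It leaves both particles settled at one point.
\end{enumerate}
Assume both before time $t$. Suppose there are distinct exits at $t$ and at some $t'\in[t-t_*-m,t]$. By (E6) their shocks share an increment. If no resampling had occurred in $(t'-m,t')$, the two ancestral lines would coincide from that increment through the exit at $t'$. That excursion from the core has only one exit, which is a contradiction. So there was such a resampling, and (B) gives an exit at some $t''<t'$ with $t'-t''\le t_*+m$.

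If $t'<t$, this contradicts the induction hypothesis. If $t'=t$, then $(t'',t)$ is a pair of the kind just excluded. This proves (A) through time $t$.

Next let $s<t$ be the last resampling time, or $0$ if there was none. Let $k$ be the common anchor at time $s$; this is the current well. At a step where particle $j$ is settled with anchor $k'$ and makes no exit, Lemma \ref{lem:well}(a) gives
\[
V(\hat x^j_{l+1})-v_{k'}=Z^j_{l+1}-Z^j_l+P_{k'}h_{k'}(x^j_l)-P_{k'}h_{k'}(\hat x^j_{l+1}).
\]
The last two terms telescope over each stretch of such steps. By (A) there are at most $1+n/t_*$ exits. By (E3), each accounts for at most $t_1+1$ other steps. Each of these contributes $O(d)$, both to $\sum_l(V(\hat x^j_l)-v_{k^j_l})$ and to $Z^j$. So before any resampling at time $t$,
\begin{equation}\label{eq:test}
\Big|\log\frac{w^1}{w^2}-\tau\varepsilon\sum_{l=s+1}^t\big(v_{k^2_l}-v_{k^1_l}\big)\Big|
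\le C\tau\varepsilon\Big(\sqrt{nd}+\Big(1+\frac n{t_*}\Big)dt_1\Big)
\le C\big(u^{2\kappa}+\sqrt{d/n}\big)\le1.
\end{equation}
Here we used (E2) and $t_*\ge1/(\tau\varepsilon)$.

While both anchors equal $k$, \eqref{eq:test} rules out resampling. After an exit, (E1) and (E3) show that the particle settles within $t_1$ steps, either at $k$ or at a neighbor $k'$. In the second case $k$ and $k'$ are comparable. By Lemma \ref{lem:well}(b), $v_{k'}-v_k$ has the sign of $U(k')-U(k)$ and size at least $\Delta/2$.

By (A), no other exit occurs in the $t_*+m$ steps after this one. So \eqref{eq:test} forces a resampling within $t_*$ steps of the exit, and the heavier particle is then the one in the lower well. The resampling cannot occur within $m$ steps of the exit, since $|v_{k'}-v_k|\le Cd$ and $Cmd\,\tau\varepsilon\le1$. By (E4), both particles become copies of the one in the lower well. This proves (B) and completes the induction.

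It also proves (ii). At all times one particle is settled at the current well. The other is settled there, is settled at a neighbor, or is between the two. Together with (E1) and the consequences of Lemma \ref{lem:path}, this proves (i).

\emph{Every move is tried.} Take a window $[t,t+m)$ from (E5). Its increments drive the path from $0$ out of $I$, so they form a shock by Lemma \ref{lem:path}(ii). An exit in $[t-t_*,t]$ would have a shock disjoint from this one, contrary to (E6). Hence at time $t$ both particles are settled at the current well $k$. By (B), no resampling occurs in $(t,t+m]$.

By Lemma \ref{lem:path}(iii) and (A), particle $1$ is settled at $k\pm\mathbf e_i$ at time $t+m$. The comparison above ends by time $t+m+t_*$, which lies within the sweep. This proves (iii).

\emph{Burn-in.} From an arbitrary point, run one Langevin chain for $t_1$ steps, and then take $m$ gradient steps. Except with probability $Cdt_1u^{1-2\kappa}\le\delta$, there is no shock and every coordinate visits a core. Each coordinate then stays settled at the first core it visits, whose center is the floor or the ceiling of its initial value. By Lemma \ref{lem:path}(i), the result is an admissible start.
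\QEDA

\proofof{Theorem \ref{thm:many}}

Let $\mu_s$ be the weighted empirical measure at time $sT$, and put $\mathcal Qg(x)=\E_x[e^{-\theta\bar f/E}g(X_T)]$.

\emph{One window.} Condition on time $sT$, when every weight is at most $b=K/N$. For the next $T$ steps omit the normalization, and at a resampling give each particle the average weight. The weights stay at most $b$. Let $\Gamma$ be the resulting measure, so that $\mu_{s+1}=\Gamma/\Gamma(1)$.

For $0\le g\le1$ we use the usual Feynman--Kac martingale \cite{DM}. It is the weighted sum over the particles of
\[
g_t(x)=\E\Big[e^{\tau\sum_{l=t+1}^TW(X_l)}g(X_T)\,\Big|\,X_t=x\Big].
\]
It runs from $\mu_s\mathcal Qg$ to $\Gamma(g)$ in $2T$ stages: $T$ moves and $T$ possible resamplings. After each stage it is a sum of conditionally independent variables in $[0,b]$. For such a variable $Y$ and any real $\lambda<1/b$, convexity and $e^x\le1/(1-x)$ give
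\[
\E e^{\lambda Y}\le\exp\Big(\frac{e^{\lambda b}-1}b\,\E Y\Big)\le\exp\Big(\frac\lambda{1-\lambda b}\,\E Y\Big).
\]
Iterating over the stages, we get for $|\lambda|\le1/(4Tb)$
\[
\E e^{\lambda\Gamma(g)}\le\exp\frac{\lambda\,\mu_s\mathcal Qg}{1-2Tb\lambda}\le\exp\big((\lambda+4Tb\lambda^2)\,\mu_s\mathcal Qg\big).
\]
Take $\lambda=\pm\theta^2/(8Tb)$. By Markov's inequality,
\begin{equation}\label{eq:conc}
|\Gamma(g)-\mu_s\mathcal Qg|\le\theta^2\max(\mu_s\mathcal Qg,\ q\theta/8),
\end{equation}
except with probability $2\exp(-\theta^5qN/(128KT))$.

Apply this in each of $s_*$ windows to $g=1$, to the indicator of the complement of $\bigcup B_k$, and to the indicators of $\mathcal L(a)$ for $a=E_0,E_0-\Delta/2,\dots$. At most $1/\theta$ of these functions are nonzero. So all the estimates hold with probability at least $1-\delta$, and we assume them.

\emph{Descent through the levels.} Write $F_s(a)=\mu_s(\mathcal L(a))$. Since $\theta\le1/30$, we have $\Gamma(1)\in[0.9,1.1]$. By (W1), the weight outside $\bigcup B_k$ is at most $2\theta$ for $s\ge1$. By (W4), $F_1(E_0)\ge\theta$.

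Suppose that no target has been entered, and that $F_s(a)\ge\theta$ at one of our levels $a$. Then (W3) and \eqref{eq:conc} give $F_{s+1}(a-\Delta)\ge q\theta/2$. In particular, $\alpha:=a/E\in[30\theta,1]$.

Consider a later window $s'$ with $F_{s'}(a-\Delta/2)<\theta$ and $F_{s'}(a-\Delta)\ge q\theta/2$. Weight at least $1-3\theta$ lies in sets of level above $a-\Delta/2$. By (W2), the $\mu_{s'}$-average of $\E_x\bar f/E$ is at least $(1-3\theta)(\alpha-16\theta)\ge\alpha-19\theta$. Using $e^{-x}\le1-x+x^2/2$ and \eqref{eq:conc}, we obtain
\[
\Gamma(1)\le1-\theta\alpha+21\theta^2\le1.
\]
For $x\in\mathcal L(a-\Delta)$, (W2) gives $\mathcal Q1_{\mathcal L(a-\Delta)}(x)\ge1-\theta(\alpha-29\theta)-\theta^2$. Hence
\[
\Gamma(\mathcal L(a-\Delta))\ge(1-\theta\alpha+27\theta^2)\,F_{s'}(a-\Delta).
\]
So $F(a-\Delta)$ grows by a factor of at least $1+6\theta^2$ in each such window.

It follows that $F(a-\Delta/2)\ge\theta$ at some time within $\theta^{-2}\log(2/q)$ windows after $s$. Levels are nonnegative, so this can happen at most $2E/\Delta=1/(15\theta)$ times. A target is therefore entered within $s_*$ windows.
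\QEDA

\proofof{Corollary \ref{cor:many}}

We apply Theorem \ref{thm:many} with $\Delta/2$ in place of $\Delta$ and
\[
f=\min(V,E),\quad B_k=k+J^d,\quad v_k=\pi_k(f),\quad E_0=V_0+3d,\quad T=\lceil u^{-1/2}\rceil,\quad q=u^2.
\]
The targets are the wells with no clearly lower neighbor.

Except with probability $Cdu^c$, a Langevin chain of length $T$ has three properties: it has no shock, each coordinate visits a core within $t_1$ steps, and the last $m$ increments of each coordinate have size at most $\eta$. Choose $u=(\Delta/E)^{C'}$, with $C'$ so large that $u\le u_0$ and both $Cdu^c$ and $Cd/T$ are at most $\theta^2$.

On this event, Lemma \ref{lem:path} shows that the chain ends in some $B_k$ with $\|k-X_0\|_\infty\le1$. This gives (W1). It also gives (W4), because $V(X_0)\le V_0$ implies $V\le E_0$ on $Q_k$.

If $X_0\in B_k$, then on the same event the chain agrees with the confined chain and ends in $B_k$. Lemma \ref{lem:well}(a) gives $|\E_x\bar f-v_k|\le Cd/T+\theta^2E\le\theta E$. This proves (W2).

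Finally, let $v_k\le E_0$ and $k'=k\pm\mathbf e_i\prec k$. Then $V\le E_0$ somewhere in $Q_k$, so $f=V$ on $Q_k\cup Q_{k'}$. Lemma \ref{lem:well}(b) gives $v_{k'}\le v_k-\Delta/2$. Suppose the first $T-m$ steps have no shock, the last $m$ increments of coordinate $i$ lie in $\pm\mathcal T$, and those of the other coordinates have size at most $\eta$. Then the chain goes from $B_k$ to $B_{k'}$. This has probability at least $u^{1+2\kappa}/2\ge q$, which proves (W3).

All parameters are polynomial in $E/\Delta\ge6$, and the corollary follows.
\QEDA

\proofof{Theorem \ref{thm:eq}}

Let $\Lambda=\{x\in G:\|x\|_\infty\ge3/16\}$. We claim that for every measurable $F\ge0$,
\begin{equation}\label{eq:neck}
\int_\Lambda F(V(x))\,dx\le\frac{4d}{\mathcal N}\int_{\Omega\setminus G}F(V(x))\,dx.
\end{equation}
The idea is that a coordinate on the slope of a barrier can pay for a move into any competing well.

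Fix a $k$ counted by $\mathcal N$ and an index $i$. On the part of $Q_0$ where $1/8\le x_i\le3/8$, both $\partial_iV$ and $\partial_i(V\circ S_k)$ lie in $[4,7]$. Let $x\in G$ with $x_i\ge3/16$. Since $|V(S_kx)-V(x)|\le1/4$, we can move $x_i$ by at most $1/16$, in a unique way, to obtain a point $x'$ with $V(S_kx')=V(x)$.

The map $x\mapsto S_kx'$ is injective, preserves $V$, and takes values in $Q_k$. Its Jacobian has absolute value
\[
\frac{\partial_iV(x)}{\partial_i(V\circ S_k)(x')}\ge\frac47.
\]
The case $x_i\le-3/16$ is symmetric. Summing over $i$ and both signs gives $\int_\Lambda F(V)\le4d\int_{Q_k}F(V)$. The cells $Q_k$ have disjoint interiors and lie in $\Omega\setminus G$, so averaging over $k$ proves \eqref{eq:neck}.

(a) Put $\epsilon=4d/\mathcal N$. We may assume $N\epsilon\le1$, since otherwise the bound is trivial. A first entrance by a local step leads to the set $O'$ of states in which some particle is in $\Lambda$ and every particle is in $\Lambda$ or outside $G$. Apply \eqref{eq:neck} and Fubini's theorem to each particle in $\Lambda$ in turn. This gives
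\[
\Pi(O')\le\big((1+\epsilon)^N-1\big)\Pi(O)\le2N\epsilon\,\Pi(O).
\]
By invariance, the law of the chain at every time is at most $\Pi/\Pi(O)$. A union bound over $n$ steps proves (a).

(b) By \eqref{eq:neck}, the expected weight in $\Lambda$ is at most $\epsilon$ at each time. Markov's inequality and a union bound prove (b).
\QEDA

\proofof{Theorem \ref{thm:sa}}

The coordinates are independent. Fix one of them, $y_t$, and assume $z_i\ge0$ by symmetry. Let $\phi$ be its potential, normalized so that $\min\phi=0$. Put $\beta(t)=2/\sigma(t)^2$ and $t_0=\inf\{t:\beta(t)>b\}$.

The density of $y_t$ is at least $e^{-\beta(t)\phi}/(2R)$. Indeed, this holds at time $0$. It persists while $\beta$ is constant, because $e^{-\beta\phi}$ is invariant. It only weakens when $\beta$ increases. So for $t\le t_0$ the density is at least $e^{-b\phi}/(2R)$.

We have $\phi(1-y)=\phi(y)+\gamma_i(1-2y)/A$. Also, $\phi$ vanishes at a point of $[-\frac18,\frac18]$, and $\phi''\le40$. Therefore, for an absolute $c'>0$,
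\begin{equation}\label{eq:wrong}
\PP\big(|y_t-1|\le\tfrac14\big)\ge\frac{e^{-2b\gamma_i/A}}{2R}\int_{-1/4}^{1/4}e^{-b\phi}\ge\frac{c'}{R\sqrt b}\,e^{-2b\gamma_i/A}\qquad(t\le t_0).
\end{equation}

On $|y-1|\le3/8$ the drift is at most $7$ in size, and $\sigma\le\sqrt2$. Hence there is an absolute $h>0$ such that, from $|y-1|\le1/4$, the process stays in $|y-1|<3/8$ for time $h$ with probability at least $1/2$.

After $t_0$ it stays much longer. Let $\psi=\cosh(b(y-1))$. Since $\beta\ge b$, the generator satisfies
\[
-\phi'\psi'+\beta^{-1}\psi''\le b\big(\cosh(b(y-1))-\phi'(y)\sinh(b(y-1))\big).
\]
For $1/4\le|y-1|\le3/8$ we have ${\rm sign}(y-1)\,\phi'\ge4$, so the right side is negative when $b\ge2$. For $|y-1|\le1/4$ it is at most $8be^{b/4}$. By optional stopping, the probability of going from $|y-1|\le1/4$ to $|y-1|=3/8$ within time $e^{b/10}$ is at most $2(1+8be^{b/10})e^{-b/8}$. This is at most $1/2$ for large $b$.

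Cover $[0,e^{b/10}]$ by at most $e^b$ intervals. Each either starts at $t_0$, or starts before $t_0$ and has length at most $h$. Throughout any one interval, coordinate $i$ keeps the process outside $G$ with probability at least half the right side of \eqref{eq:wrong}. Independence of the coordinates and a union bound over the intervals finish the proof.
\QEDA

\proofof{Corollary \ref{cor:ras}}

\emph{RILD.} Take $\chi=1/10$ and $M=2$. In the trend, replace $y^2$ by a $C^2$ function that equals $y^2$ on $|y|\le R+3$ and has first and second derivatives bounded by $10R$. Assumption \ref{as:U} then holds for $A\ge10R/a_0$.

Let $k\in[-R,R]^d$ and $k'=k\pm\mathbf e_i$, and let $S$ be the reflection between their cells. On $Q_k$,
\[
U(Sx)-U(x)=(k_i+k'_i-2z_i)(k_i+k'_i-2x_i)/A.
\]
Since $k_i+k_i'$ is odd, $k$ and $k'$ are comparable with $\Delta=\min_i\gamma_i/A$. The lower one is the one nearer to the origin.

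By Theorem \ref{thm:two}, the current well stays in $[-R,R]^d$, so the run never sees the modified part of the trend. Each sweep reduces every nonzero $|k_i|$, so $\ell=R$ sweeps reach the optimal well. Then $m$ gradient steps from each particle bring one of them into $G$. With $\delta=1/4$, the cost is
\[
O\big((d^5A^2/\min_i\gamma_i^2)^{1.1}\big).
\]
For uniform $z$, the $\gamma_i$ are independent and uniform on $(0,1]$. Hence $\min_i\gamma_i\ge d^{-1.1}$ with probability tending to one. This gives the RILD column.

\emph{Equilibrium methods.} Suppose $k_jz_j\ge0$ for all $j$. On $Q_0$,
\[
0\le U\circ S_k-U\le\frac2A\sum_{k_j\ne0}\gamma_j,
\]
so $k\ne0$ is counted whenever $\sum_{k_j\ne0}\gamma_j\le A/8$. For $z=0$, this gives $\mathcal N\ge\binom d{\lfloor A/8\rfloor}$ at fixed $A$, and $\mathcal N=3^d-1$ at $A=8d$.

For uniform $z$, put $a=\frac14\sqrt{A/d}$. With probability tending to one, between $ad/2$ and $2ad$ indices have $\gamma_j\le a$. Their gaps sum to at most $2a^2d=A/8$. Hence $\mathcal N\ge2^{\sqrt{Ad}/8}-1$. In all three cases, Theorem \ref{thm:eq}(a) gives $nN\ge\mathcal N/(16d)$.

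\emph{Annealing.} Apply Theorem \ref{thm:sa}, with a sufficiently small constant $c_0>0$ in the last two rows.
\begin{itemize}
\item In the first row take $b=(A/4)\log d$. The sum in the theorem equals $\sqrt d$.
\item In the second row take $b=c_0d^{2/3}$. The sum is at least $d/2$.
\item In the third row take $b=c_0d^{2/5}$. With probability tending to one, at least $d/(2b)$ indices have $\gamma_i\le1/b$, so the sum is at least $d/(4b)$.
\end{itemize}
In each case the probability of reaching $G$ by time $e^{b/10}$ tends to zero.
\QEDA

\end{document}
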